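\documentclass{article}
\usepackage[a4paper, scale=0.7, centering]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\Cb}{\bar{\mathbf{C}}_0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}

\title{A Parallelogram Argument for the Variational Gaussian\\ Approximation of Poisson Posteriors}
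\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Poisson data with a Gaussian prior, Arridge, Ito, Jin and Zhang proved that exactly one
Gaussian distribution maximizes the evidence lower bound, and that the associated EM iteration
for the hyperparameter converges monotonically. We derive both theorems, under the original
hypotheses, from one inequality. It is obtained from the parallelogram law in the mean and the
Cholesky factor, and it compares two arbitrary Gaussians at two arbitrary values of the
hyperparameter. Equal values give existence and uniqueness, and distinct values give
monotonicity and continuity. No a priori bound, subsequence, eigenvalue or matrix derivative is
needed. We also give a condition on the data that prevents the hyperparameter from tending to zero.
\end{abstract}

\section{Introduction}

This note concerns Bayesian inference from count data under the log-linear Poisson model. Even
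with a Gaussian prior, the posterior distribution cannot be normalized in closed form. The
variational Gaussian approximation (VGA) replaces it by the Gaussian that is closest in
Kullback--Leibler divergence, that is, by the Gaussian that maximizes the evidence lower bound.

The central result of Arridge, Ito, Jin and Zhang \cite[Theorem 3.2]{AIJZ} is that this maximizer
exists and is unique. Their proof bounds the means, covariances and inverse covariances along a
maximizing sequence, using the generalized eigenvalues of a matrix pencil. It then extracts a
convergent subsequence and appeals to the strict concavity of the log-determinant. On this result
they build a second one, the monotone convergence of an EM iteration for the strength of the prior
\cite[Theorem 5.1]{AIJZ}. That proof requires in addition the matrix gradient, the optimality
system, bounds on its solution, another subsequence argument and a comparison argument
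\cite[Theorem 3.3, Corollary 3.1, Lemmas 5.1--5.3]{AIJZ}.

In this note, all of these steps are replaced by a single inequality, Lemma \ref{lem:key}, which
is proved by evaluating the lower bound at a midpoint. We make three contributions. First, we
obtain existence and uniqueness together: the inequality shows that any two nearly optimal
Gaussians are close to each other. Second, we obtain the convergence of the EM iteration: applied
to two exact maximizers, the same inequality shows that the iteration map is monotone and
continuous. Third, we exclude the limit zero, which \cite[Theorem 5.1]{AIJZ} allows, under a mild
condition on the counts. No result of \cite{AIJZ} is used.

We close with the earlier work on which the argument draws. Challis and Barber
\cite[Section 3.2]{CB} proved that the lower bound is strongly concave in the mean and the
Cholesky factor. Proposition \ref{prop:lb} below is a form of their result, with the proof of
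Titsias and L\'azaro-Gredilla \cite{TL} and Domke \cite[Theorem 9]{Domke}. The shortest previous
route to existence and uniqueness known to us starts from this fact, cf.\ \cite{DGG} and
\cite[Proposition 1]{WG}. It is completed by the theorem that a proper closed strongly convex
function has a unique minimizer \cite[Chapter 5]{Beck}, into which the coercivity and compactness
steps have been moved. We keep these variables and do without that theorem, because an evidence
lower bound is bounded above by construction. For existence and uniqueness alone this is a modest
saving. The larger one is that the same inequality also proves the second theorem, for which we
know of no proof other than that in \cite{AIJZ}. Other approaches to the optimal Gaussian use weak
compactness and displacement convexity \cite{PSSW}, or convex duality \cite{KAFS}.

The use of the parallelogram law to produce a Cauchy sequence is classical. It is how Riesz
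\cite{Riesz} proved the projection theorem, and Csisz\'ar \cite{Csiszar} adapted it to the
Kullback--Leibler divergence on families closed under mixtures, which the Gaussians are not.
Monotone and continuous dependence on the weight of a quadratic penalty is likewise known for
proximal maps \cite{Moreau}, cf.\ \cite[Chapter 10]{Beck}. The final step, from a monotone map to
monotone iterates, is the one taken in \cite{AIJZ}, following \cite{JZ,IJT}.

The note proceeds as follows. Section \ref{sec:setting} fixes the model. Section \ref{sec:vga}
proves the inequality and the existence and uniqueness of the VGA, and Section \ref{sec:hyper}
treats the hyperparameter. Two appendices, on which the main proofs do not depend, discuss the
positivity of the limit and the optimality system.

\section{Notation and problem formulation}\label{sec:setting}

Bold lower-case letters are vectors and bold capitals are matrices. We write $(\cdot,\cdot)$ for
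the Euclidean inner product, a superscript $t$ for the transpose, $\tr$ for the trace and
$|\cdot|$ for the determinant. The cone of symmetric positive definite $m\times m$ matrices is
$\mathcal{S}_m^+$. We use the Cholesky factorization \cite[Section 4.2]{GVL}: the map
$\bL\mapsto\bL\bL^t$ is a bijection from the lower triangular matrices with positive diagonal
onto $\mathcal{S}_m^+$.

Let $\bA\in\R^{n\times m}$ be any matrix, with rows $\ba_i^t$, and let
$\by\in\{0,1,\ldots\}^n$ be the observed counts. The likelihood of $\bx\in\R^m$ is
\begin{equation}\label{eqn:lik}
  p(\by|\bx)=\prod_{i=1}^n\frac{1}{y_i!}\exp\big(y_i(\ba_i,\bx)-e^{(\ba_i,\bx)}\big).
\end{equation}
Each factor is a Poisson probability, hence at most one, and its logarithm is concave in $\bx$.
The prior is $p(\bx|\alpha)=\mathcal{N}(\bx;\bm\mu_0,\alpha^{-1}\Cb)$, with $\bm\mu_0\in\R^m$,
$\Cb\in\mathcal{S}_m^+$ and $\alpha>0$. The case $\alpha=1$ already covers every nondegenerate
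Gaussian prior.

For $q(\bx)=\mathcal{N}(\bx;\xb,\bC)$, the lower bound and the evidence are respectively
\begin{equation*}
  F_\alpha(\xb,\bC)=\int q(\bx)\ln\frac{p(\by|\bx)p(\bx|\alpha)}{q(\bx)}\,{\rm d}\bx
  \quad\mbox{and}\quad
  Z_\alpha=\int p(\by|\bx)p(\bx|\alpha)\,{\rm d}\bx .
\end{equation*}
Jensen's inequality gives
\begin{equation}\label{eqn:jensen}
  F_\alpha(\xb,\bC)\le\ln Z_\alpha\le0 .
\end{equation}
The gap $\ln Z_\alpha-F_\alpha$ is the Kullback--Leibler divergence of $q$ relative to the
posterior, and the VGA is defined by the problem
\begin{equation}\label{eqn:opt}
  \max_{\xb\in\R^m,\ \bC\in\mathcal{S}_m^+}F_\alpha(\xb,\bC).
\end{equation}

\section{Optimal Gaussian approximation}\label{sec:vga}

In this section, we write $F_\alpha$ as a concave function minus a squared Euclidean norm, and
then apply the parallelogram law.

\subsection{Lower bound in Cholesky variables}

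Let $V$ be the vector space of pairs $\bz=(\bu,\bL)$, with $\bu\in\R^m$ and
$\bL\in\R^{m\times m}$ lower triangular. We give it the Euclidean norm defined by
\begin{equation*}
  \|\bz\|^2=\bu^t\Cb^{-1}\bu+\tr(\bL^t\Cb^{-1}\bL).
\end{equation*}
The substitution $(\xb,\bC)=(\bm\mu_0+\bu,\bL\bL^t)$ identifies $\R^m\times\mathcal{S}_m^+$ with
the convex set $K=\{\bz\in V: L_{jj}>0\mbox{ for all }j\}$, and we write $F_\alpha(\bz)$
accordingly. The following description of $F_\alpha$ is known \cite{CB,TL,Domke}.

\begin{proposition}\label{prop:lb}
There is a continuous concave function $\ell:V\to\R$, independent of $\alpha$, such that
\begin{equation}\label{eqn:lb}
  F_\alpha(\bz)=\ell(\bz)+\sum_{j=1}^m\ln L_{jj}-\frac\alpha2\|\bz\|^2+\frac m2\ln\alpha,
  \qquad\bz\in K.
\end{equation}
\end{proposition}
\begin{proof}
If $\bm\xi$ is a standard Gaussian vector, then $\bx=\bm\mu_0+\bu+\bL\bm\xi$ has density $q$, and
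\begin{equation*}
  \ln\frac{p(\bx|\alpha)}{q(\bx)}=\sum_{j=1}^m\ln L_{jj}
  -\frac\alpha2(\bu+\bL\bm\xi)^t\Cb^{-1}(\bu+\bL\bm\xi)
  +\frac m2\ln\alpha+\frac12\bm\xi^t\bm\xi-\frac12\ln|\Cb|.
\end{equation*}
Taking expectations gives \eqref{eqn:lb} with
$\ell(\bz)=\mathbb{E}\ln p(\by|\bm\mu_0+\bu+\bL\bm\xi)+\frac m2-\frac12\ln|\Cb|$. This function
is finite on $V$, since Gaussians have exponential moments. It is concave, as an average of
concave functions of $\bz$, and therefore continuous.
\end{proof}

\subsection{Existence and uniqueness of the maximizer}

We measure how far $\bz\in K$ is from being optimal by
\begin{equation*}
  \varepsilon_\alpha(\bz)=\sup_KF_\alpha-F_\alpha(\bz),
\end{equation*}
which is finite by \eqref{eqn:jensen}. Both theorems rest on the next inequality.

\begin{lemma}\label{lem:key}
For all $\alpha,\beta>0$ and $\bz,\bw\in K$,
\begin{equation}\label{eqn:key}
  (\alpha+\beta)\|\bz-\bw\|^2\le2(\beta-\alpha)\big(\|\bz\|^2-\|\bw\|^2\big)
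  +8\big(\varepsilon_\alpha(\bz)+\varepsilon_\beta(\bw)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\bh=\frac12(\bz+\bw)\in K$. Then
\begin{align*}
  \varepsilon_\alpha(\bz)+\varepsilon_\beta(\bw)
  &\ge F_\alpha(\bh)-F_\alpha(\bz)+F_\beta(\bh)-F_\beta(\bw)\\
  &\ge\tfrac\alpha2\|\bz\|^2+\tfrac\beta2\|\bw\|^2-\tfrac{\alpha+\beta}2\|\bh\|^2\\
  &=\tfrac{\alpha-\beta}4\big(\|\bz\|^2-\|\bw\|^2\big)+\tfrac{\alpha+\beta}8\|\bz-\bw\|^2 .
\end{align*}
The second line holds because the first two terms of \eqref{eqn:lb} are concave and independent
of $\alpha$. The third is the parallelogram law
$\|\bh\|^2=\frac12\|\bz\|^2+\frac12\|\bw\|^2-\frac14\|\bz-\bw\|^2$.
\end{proof}

The case $\beta=\alpha$ gives the main result, \cite[Theorem 3.2]{AIJZ}.

\begin{theorem}\label{thm:main}
For every $\alpha>0$, problem \eqref{eqn:opt} has exactly one solution.
\end{theorem}
\begin{proof}
With $\beta=\alpha$, inequality \eqref{eqn:key} reads
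\begin{equation}\label{eqn:cauchy}
  \alpha\|\bz-\bw\|^2\le4\big(\varepsilon_\alpha(\bz)+\varepsilon_\alpha(\bw)\big).
\end{equation}
Hence any two maximizers coincide, and any maximizing sequence $\{\bz^k\}\subset K$ is Cauchy.
Its limit $\bz_\alpha\in V$ lies in $K$: otherwise $L_{jj}^k\to0$ for some $j$, and then
$F_\alpha(\bz^k)\to-\infty$ by \eqref{eqn:lb}. Since $F_\alpha$ is continuous on $K$,
$\bz_\alpha$ is a maximizer.
\end{proof}

\begin{remark}
Taking $\bw=\bz_\alpha$ in \eqref{eqn:cauchy} gives the error estimate
$\|\bz-\bz_\alpha\|^2\le4\alpha^{-1}\varepsilon_\alpha(\bz)$, whose constant does not depend on
$\bA$, $\by$ or the dimension.
\end{remark}

\section{Convergence of the hyperparameter iteration}\label{sec:hyper}

Now let $\alpha$ have a Gamma prior with shape $a>0$ and rate $b>0$. Up to an additive constant,
the joint lower bound is
\begin{equation*}
  G(\bz,\alpha)=F_\alpha(\bz)+(a-1)\ln\alpha-b\alpha .
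\end{equation*}
The EM method \cite[Algorithm 2]{AIJZ} maximizes $G$ in $\bz$ and in $\alpha$ in turn. By
\eqref{eqn:lb}, the part of $G$ that involves $\alpha$ is
$\frac\kappa2\ln\alpha-\frac\alpha2(\|\bz\|^2+2b)$, where $\kappa=m+2(a-1)$. The method is
therefore defined exactly when $\kappa>0$, which we assume, and which is automatic for $m\ge2$.
It takes the form
\begin{equation}\label{eqn:iter}
  \alpha^{k+1}=T(\alpha^k),\qquad T(\alpha)=\frac{\kappa}{r_\alpha^2+2b},\qquad
  r_\alpha=\|\bz_\alpha\|>0 .
\end{equation}
In terms of the solution $(\xb_\alpha,\bC_\alpha)$ of \eqref{eqn:opt}, we have
$r_\alpha^2=(\xb_\alpha-\bm\mu_0)^t\Cb^{-1}(\xb_\alpha-\bm\mu_0)+\tr(\Cb^{-1}\bC_\alpha)$, so
this is the update \cite[(5.2)]{AIJZ}.

The case $\beta\neq\alpha$ of Lemma \ref{lem:key} gives the second result,
\cite[Theorem 5.1]{AIJZ}.

\begin{theorem}\label{thm:em}
For every $\alpha^1>0$, the sequence defined by \eqref{eqn:iter} is monotone and has a finite
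limit $\alpha^*\ge0$. If $\alpha^*>0$, then $\alpha^*=T(\alpha^*)$.
\end{theorem}
\begin{proof}
Let $0<\alpha<\beta$. The triangle inequality and \eqref{eqn:key} give
\begin{equation}\label{eqn:two}
  (\alpha+\beta)(r_\alpha-r_\beta)^2\le(\alpha+\beta)\|\bz_\alpha-\bz_\beta\|^2
  \le2(\beta-\alpha)(r_\alpha-r_\beta)(r_\alpha+r_\beta),
\end{equation}
and consequently
\begin{equation*}
  0\le\frac{r_\alpha-r_\beta}{r_\alpha+r_\beta}\le2\,\frac{\beta-\alpha}{\beta+\alpha}.
\end{equation*}
By the left inequality, $r_\alpha$ is nonincreasing in $\alpha$. By the right one,
$r_\alpha/r_\beta\to1$ as $\beta/\alpha\to1$, so it is also continuous. Thus $T$ is a continuous
nondecreasing map from $(0,\infty)$ into $(0,\frac{\kappa}{2b})$. Its iterates are monotone and
bounded, and a positive limit is a fixed point.
\end{proof}

\begin{remark}
If $\alpha^*>0$, then \eqref{eqn:two} shows that the Gaussians converge as well:
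$\bz_{\alpha^k}\to\bz_{\alpha^*}$.
\end{remark}

\begin{remark}
No optimality condition has been used. Both proofs therefore remain valid if $K$ is replaced by a
nonempty intersection $K\cap S$, with $S\subset V$ closed and convex. This covers box constraints
on the mean, and diagonal or banded Cholesky factors.
\end{remark}

\section{Conclusions}

We have shown that the existence and uniqueness of the VGA for Poisson data, and the monotone
convergence of the hyperparameter iteration, follow from two cases of inequality \eqref{eqn:key}.
The proofs use only that the log likelihood is concave, bounded above and integrable against
Gaussians. They apply equally, for example, to logistic regression. They do not decide when the
positive fixed point of \eqref{eqn:iter} is unique.

\appendix

\section{On the limit of the iteration \eqref{eqn:iter}}

In this appendix, we give a condition that excludes $\alpha^*=0$. Let $\rho$ be the dimension of
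the span of those $\ba_i$ for which $y_i\ge1$.

\begin{proposition}
If $\rho+2(a-1)>0$, then $\alpha^*>0$ for every $\alpha^1>0$.
\end{proposition}
\begin{proof}
We first show that $Z_\alpha\le c\alpha^{\rho/2}$, with $c$ independent of $\alpha$. For $\rho=0$
this is \eqref{eqn:jensen}. Otherwise, choose a set $I$ of $\rho$ indices with $y_i\ge1$ and
linearly independent $\ba_i$, and let $\bB$ be the matrix with rows $\ba_i^t$, $i\in I$. Under the
prior, $\bB\bx$ is Gaussian with the invertible covariance $\alpha^{-1}\bB\Cb\bB^t$, so its
density is at most $c\alpha^{\rho/2}$. Bounding the factors of \eqref{eqn:lik} with $i\notin I$ by
one, we obtain
\begin{equation*}
  Z_\alpha\le c\alpha^{\rho/2}\prod_{i\in I}\int_\R\frac{e^{y_is-e^s}}{y_i!}\,{\rm d}s
  =c\alpha^{\rho/2}\prod_{i\in I}\frac1{y_i}\le c\alpha^{\rho/2}.
\end{equation*}
Neither step of the EM method decreases $G$. Hence, by \eqref{eqn:jensen},
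\begin{equation*}
  G(\bz_{\alpha^1},\alpha^1)\le G(\bz_{\alpha^k},\alpha^k)
  \le\ln c+\big(\tfrac\rho2+a-1\big)\ln\alpha^k ,
\end{equation*}
which keeps $\alpha^k$ away from zero.
\end{proof}

\begin{remark}
For $a=1$, one positive count with $\ba_i\ne\mathbf{0}$ suffices. The condition cannot simply be
dropped. If $\bA=\mathbf{0}$, the VGA is the prior and $r_\alpha^2=m/\alpha$. For $a\le1$ we then
have $T(\alpha)=\kappa\alpha/(m+2b\alpha)<\alpha$ for all $\alpha>0$, and so $\alpha^*=0$.
\end{remark}

\section{Concavity in the covariance and the optimality system}

The proofs above bypass \cite[Theorem 3.1 and Corollary 3.1]{AIJZ}. Since these statements are
useful in computation, we record their standard verification, for which we claim no novelty. Write
$\bC_0=\alpha^{-1}\Cb$, and let $\bm\lambda\in\R^n$ have the entries
$\lambda_i=\int q(\bx)e^{(\ba_i,\bx)}{\rm d}\bx=\exp((\ba_i,\xb)+\frac12\ba_i^t\bC\ba_i)$.

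\begin{proposition}
The function $F_\alpha$ is strictly concave in $(\xb,\bC)\in\R^m\times\mathcal{S}_m^+$, and its
maximizer is characterized by
\begin{equation*}
  \bC_0^{-1}(\xb-\bm\mu_0)=\bA^t(\by-\bm\lambda),\qquad
  \bC^{-1}=\bC_0^{-1}+\bA^t\mathrm{diag}(\bm\lambda)\bA .
\end{equation*}
\end{proposition}
\begin{proof}
Take a nonzero direction $(\bv,\bH)$ with $\bH$ symmetric. Let
$\delta_i=(\ba_i,\bv)+\frac12\ba_i^t\bH\ba_i$, and let $\theta_j$ be the eigenvalues of
$\bC^{-1/2}\bH\bC^{-1/2}$. By \eqref{eqn:lb} and the formula for $\ell$, the function
$F_\alpha(\xb+s\bv,\bC+s\bH)$ of $s$ equals, up to a constant,
\begin{equation*}
  s\big(\bA^t\by-\bC_0^{-1}(\xb-\bm\mu_0),\bv\big)-\frac s2\tr(\bC_0^{-1}\bH)
  -\frac{s^2}2\bv^t\bC_0^{-1}\bv-\sum_i\lambda_ie^{s\delta_i}+\frac12\sum_j\ln(1+s\theta_j).
\end{equation*}
Its second derivative is negative, which proves strict concavity. Its derivative at $s=0$ is
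\begin{equation*}
  \big(\bA^t(\by-\bm\lambda)-\bC_0^{-1}(\xb-\bm\mu_0),\bv\big)
  +\tfrac12\tr\big((\bC^{-1}-\bC_0^{-1}-\bA^t\mathrm{diag}(\bm\lambda)\bA)\bH\big),
\end{equation*}
and this vanishes in every direction exactly when the two equations hold.
\end{proof}

\end{document}
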